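\documentclass{article}
\usepackage{amssymb,amsmath}

\title{Approximating optimal local bounds on submodular functions\\ using graphical models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}
\newcommand{\BlackBox}{\hfill\rule{1.5ex}{1.5ex}}
\newcommand{\Dk}{\mathcal{D}_k}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\DAG}{\mathrm{dag}}
\newcommand{\dec}{\mathrm{dec}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\maketitle

\begin{abstract}
We study upper bounds on a submodular function that depend only on its values on sets of at most $k+1$ elements. Sesh Kumar and Bach obtained such bounds from graphical models. We ask how much better any other bound based on the same values could be, measuring a bound by its gain over the sum of the singleton values. We show that directed graphs with $k$ parents per node lose a worst-case factor between $2k-2$ and $2k+2$, whatever the size $n$ of the ground set. A greedy algorithm finds a graph with this guarantee, together with a submodular function that certifies it. Decomposable graphs of treewidth $k\ge2$ lose a factor of order exactly $n^{1-1/k}$. For trees the factor is exactly $2$. It remains $2$ against all linear information inequalities, provided that no variable shares more than half of its entropy with another one. In general, however, monotonicity yields local bounds whose gain is polynomially larger than that of every graph.
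\end{abstract}

\section{Introduction}

Upper bounds on submodular functions are used in branch-and-bound maximization, in variational inference, and to estimate the joint entropy of many variables. They are often \emph{local}, i.e., computed from the values of the function on small sets. The classical example is the bound of Chow and Liu~\cite{cl}, which subtracts from the sum of the marginal entropies the mutual informations along a spanning tree.

Sesh Kumar and Bach~\cite{skb} associated a bound $F_G\ge F$ with every submodular function $F$ and every directed acyclic graph (DAG) $G$. They then specialized to decomposable graphs of treewidth $k$ in order to relax submodular maximization. These are not the only local bounds. On four elements, three applications of submodularity give
\[
F(1234)\le F(12)+F(23)+F(34)+F(14)-F(2)-F(4)-F(13).
\]
The right-hand side involves only singletons and pairs, but it exploits all four edges of a cycle, whereas a tree has three. This raises the question that we answer here: \emph{how much of what can be deduced from the small sets is captured by graphical models?}

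The closest earlier work is by Martin et al.~\cite{mhd,mhm}, who maximize the joint entropy given the low-order entropies by a linear program with $2^n-1$ variables. For continuous variables their only inequalities are those of submodularity, and for discrete variables they add monotonicity. They solve the pairwise case for $n=3$, where the optimum is the Chow--Liu bound. We know of no earlier comparison between this program and graphical bounds for general $n$. Extensions of partial submodular functions were also studied by Seshadhri and Vondr\'ak~\cite{sv} and, for monotone functions given on small sets, by Liu et al.~\cite{lcp}. Related programs bound the size of database queries~\cite{ans}.

In structure learning, Karger and Srebro~\cite{ks,sr} gave a constant-factor approximation of the best likelihood gain for fixed treewidth, and Ziegler~\cite{zi} gave a factor-$k$ approximation for $k$ parents. These results compare a graph with the best graph in its class. To compare it with every valid bound, we have to construct a submodular function that has the prescribed small values and is large on the full set.

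Our contributions are the following.
\begin{itemize}
\item[--] In Section~\ref{sec:dag}, we show that DAGs with $k$ parents per node attain the optimal local gain up to a factor $2k+2$, and that no factor below $\max\{k+1,2k-2\}$ is possible.
\item[--] In Section~\ref{sec:dec}, we show that the factor for decomposable graphs is $\Theta(n^{1-1/k})$ for each fixed $k\ge2$, and exactly $2$ for trees. The latter result comes from a construction of entropies with arbitrary pairwise mutual informations.
\item[--] In Section~\ref{sec:ext}, we show that for every $k$, no constant factor holds against bounds that also use monotonicity.
\end{itemize}

{\bf Notations.}
The function $F$ is submodular on the subsets of $V=\{1,\dots,n\}$, with $F(\varnothing)=0$. We write $A+i$ for $A\cup\{i\}$, $A-i$ for $A\setminus\{i\}$, and $F(i)$ for $F(\{i\})$. For distinct $i,j\notin A$, let
\[
\Delta_{ij}F(A)=F(A+i+j)-F(A+i)-F(A+j)+F(A).
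\]
Submodularity is equivalent to all these differences being non-positive, and supermodularity to their being non-negative~\cite{fu}. For $k\ge1$, $\Dk$ is the family of subsets of $V$ with at most $k+1$ elements. Entropies are in bits.

\section{Local bounds}

In this section, we define the bounds to be compared. The \emph{redundancy} of $F$ is
\[
R(A)=\sum_{i\in A}F(i)-F(A).
\]
It is supermodular and vanishes on sets of size at most one, so it is non-decreasing and non-negative. For an entropy it is the total correlation. The redundancy of another function $F'$ is denoted by $R'$.

The \emph{gain} of an upper bound $u$ on $F(A)$ is $\sum_{i\in A}F(i)-u$. The gains below do not change when a modular function is added to $F$, unlike ratios of the bounds themselves. For entropies, the gain of a graph is its improvement in log-likelihood over the independent model, which is the objective in~\cite{ks,sr}.

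{\bf Optimal bound.}
For fixed $k$, a \emph{completion} of $F$ is a submodular function $F'$ on $2^V$ that agrees with $F$ on $\Dk$. A bound deduced from submodularity and the values on $\Dk$ holds for every completion. The best such bound on $F(A)$ is therefore $\max_{F'}F'(A)$, and its gain is
\[
\opt_k(A)=\min\{R'(A): F'\text{ is a completion of }F\}.
\]

{\bf Graphical bounds.}
For a DAG $G$ with parent sets $\pi_i$, the bound of~\cite{skb} is
\[
F_G(A)=\sum_{i\in A}\big\{F((A\cap\pi_i)+i)-F(A\cap\pi_i)\big\}.
\]
The inequality $F\le F_G$ follows by expanding $F(A)$ along a topological order and using diminishing returns~\cite[Prop.~1]{skb}. The gain of $F_G(A)$ is $R_G(A)$, defined by the same formula with $R$ in place of $F$. All its terms are non-negative.

Let $\DAG_k(A)$ be the maximum of $R_G(A)$ over DAGs with at most $k$ parents per node. Let $\dec_k(A)$ be the maximum over those DAGs in which, moreover, every parent set is a clique. These are the decomposable graphs of treewidth at most $k$, oriented by a perfect elimination ordering. Convex combinations of graphs, as used in~\cite{skb}, do not increase either maximum. Since $F'_G=F_G$ for every completion,
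\[
\dec_k(A)\le\DAG_k(A)\le\opt_k(A).
\]

The next proposition lets us work with the full set (proofs that are not in the text are in the appendix).

\begin{proposition}[Restriction]\label{prop:res}
The numbers $\opt_k(A)$, $\DAG_k(A)$ and $\dec_k(A)$ are unchanged if the ground set is reduced to $A$.
\end{proposition}

From now on we take $A=V$ and omit the argument. Each guarantee below then holds for every subset as well.

\section{Directed graphical models}\label{sec:dag}

We attach a weight to each element and use the same weights twice, first to build a graph and then to build a completion. For non-empty $B\in\Dk$ and $i\in V$, define
\[
\rho(B)=\min_{B'\subsetneq B}\frac{R(B)-R(B')}{|B\setminus B'|},
\qquad
w_i=\max_{B\in\Dk:\ i\in B}\rho(B).
\]
These numbers are non-negative. The minimum ratio $\rho(B)$ is familiar from Fujishige's theory of lexicographically optimal bases~\cite{fu80}.

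\subsection{Greedy structure learning}

Scan the non-empty sets $B\in\Dk$ in non-increasing order of $\rho(B)$. When $B$ is scanned, place its elements that have not yet been placed, one at a time. The parents of each are all the elements of $B$ placed before it. This takes $O(2^k|\Dk|)$ arithmetic operations and one sort.

\begin{proposition}[Greedy graph]\label{prop:greedy}
The resulting DAG $G$ has at most $k$ parents per node, and $R_G(V)\ge\sum_{i\in V}w_i$.
\end{proposition}
\textbf{Proof} Parents are placed before their children, and $|B|\le k+1$. Let $U$ be the set of elements placed before $B$ is scanned. The terms of $R_G(V)$ indexed by $B\setminus U$ telescope to
\[
R(B)-R(B\cap U)\ge\rho(B)\,|B\setminus U|.
\]
For $i\in B\setminus U$, the set $B$ is the first scanned set that contains $i$, so $w_i=\rho(B)$. Summing over $B$ gives the result. \BlackBox

\subsection{Completions of submodular functions}

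The main step is to extend $R$ from $\Dk$ with small increments. We cut $R$ into layers, each of which has a small range and depends only on the elements of large weight. On large sets, we replace each layer by a function of cardinality alone, much as for the rank of a paving matroid. A single layer need not be supermodular. We choose the layers so that their partial sums are, by using the classical convolution with a modular function~\cite{fu}.

\begin{proposition}[Completion]\label{prop:comp}
There is a completion $\widehat F$ of $F$ whose redundancy satisfies
\[
\widehat R(A+i)-\widehat R(A)\le2(k+1)w_i\qquad\text{for all }A\subseteq V,\ i\notin A.
\]
For fixed $k$, it can be evaluated in polynomial time.
\end{proposition}
\textbf{Proof} For $\tau\ge0$, let
\[
R^\tau(A)=\max_{B\subseteq A}\big\{R(B)-\tau|B|\big\}.
\]
We have $R^0=R$, because $R$ is non-decreasing. We need three more properties.

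(i) $R^\tau$ is supermodular. Indeed, if $B$ and $B'$ are maximizers for $A$ and $A'$, then $B\cup B'$ and $B\cap B'$ are feasible for $A\cup A'$ and $A\cap A'$, and $R-\tau|\cdot|$ is supermodular.

(ii) If $C\in\Dk$ and $\tau\le\tau'$, then $0\le R^\tau(C)-R^{\tau'}(C)\le(k+1)(\tau'-\tau)$, since every feasible set has at most $k+1$ elements.

(iii) If $C\in\Dk$ and $W\supseteq\{i:w_i>\tau\}$, then $R^\tau(C)=R^\tau(C\cap W)$. To see this, take an inclusion-minimal maximizer $B\subseteq C$. If it is non-empty, then $R(B)-R(B')>\tau|B\setminus B'|$ for all $B'\subsetneq B$. Hence $\rho(B)>\tau$, and $B\subseteq W$.

\emph{Construction.} Relabel so that $w_1\ge\dots\ge w_n$. Set $w_{n+1}=0$ and $V_t=\{1,\dots,t\}$, with $V_0=\varnothing$. For $1\le t\le n$, let
\[
h_t=R^{w_{t+1}}-R^{w_t},\qquad b_t=(k+1)(w_t-w_{t+1}).
\]
By (ii) and (iii), every $C\in\Dk$ satisfies
\begin{equation}\label{eq:layer}
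0\le h_t(C)\le b_t,\qquad h_t(C)=h_t(C\cap V_t),\qquad R^{w_1}(C)=0.
\end{equation}
For an arbitrary $A\subseteq V$, define
\[
\widehat h_t(A)=
\begin{cases}
h_t(A\cap V_t)&\text{if }|A\cap V_t|\le k+1,\\
2b_t\big(|A\cap V_t|-k-1\big)&\text{otherwise.}
\end{cases}
\]
Let $\widehat R=\sum_{t=1}^n\widehat h_t$ and $\widehat F(A)=\sum_{i\in A}F(i)-\widehat R(A)$. This formula evaluates $R^\tau$ only on $\Dk$, so it takes polynomial time.

\emph{Agreement on small sets.} If $A\cap V_s\in\Dk$ for some $0\le s\le n$, then Eq.~(\ref{eq:layer}) gives
\begin{equation}\label{eq:tel}
\sum_{t\le s}\widehat h_t(A)=\sum_{t\le s}h_t(A\cap V_s)=R^{w_{s+1}}(A\cap V_s).
\end{equation}
Taking $s=n$ shows that $\widehat R=R$ on $\Dk$. Thus $\widehat F=F$ on $\Dk$, and $\widehat R$ is the redundancy of $\widehat F$.

\emph{Supermodularity of $\widehat R$.} Fix $A$ and distinct $i,j\notin A$. Let $s$ be the largest index such that $(A+i+j)\cap V_s\in\Dk$. Eq.~(\ref{eq:tel}) applies to every subset of $A+i+j$, so by (i),
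\[
\sum_{t\le s}\Delta_{ij}\widehat h_t(A)\ge0.
\]
Now let $t>s$. If $i$ or $j$ is outside $V_t$, then $\Delta_{ij}\widehat h_t(A)=0$. Otherwise, the choice of $s$ gives $|A\cap V_t|\ge k$, and there are three cases:
\[
\begin{array}{ll}
|A\cap V_t|=k: & \Delta_{ij}\widehat h_t(A)\ge 2b_t-b_t-b_t+0=0,\\[2pt]
|A\cap V_t|=k+1: & \Delta_{ij}\widehat h_t(A)=4b_t-2b_t-2b_t+h_t(A\cap V_t)\ge0,\\[2pt]
|A\cap V_t|\ge k+2: & \Delta_{ij}\widehat h_t(A)=0.
\end{array}
\]
Therefore $\Delta_{ij}\widehat R(A)\ge0$, and $\widehat F$ is a completion.

\emph{Increments.} Adding $i$ leaves $\widehat h_t$ unchanged for $t<i$, and increases it by at most $2b_t$ for $t\ge i$. Finally, $\sum_{t\ge i}2b_t=2(k+1)w_i$. \BlackBox

\medskip
Adding the elements one at a time gives $\widehat R(V)\le2(k+1)\sum_iw_i$. Together with Prop.~\ref{prop:greedy}, this proves our main result.

\begin{proposition}[Near-optimality of directed graphs]\label{prop:main}
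For every submodular function and every $k\ge1$,
\[
\sum_{i\in V}w_i\ \le\ \DAG_k\ \le\ \opt_k\ \le\ 2(k+1)\sum_{i\in V}w_i.
\]
In particular, the greedy graph has gain at least $\opt_k/(2k+2)$.
\end{proposition}

Note that this approximates the gain of the exponential-size program of~\cite{mhm} for continuous variables, in polynomial time for fixed $k$ and within a factor independent of $n$. The factor cannot be lowered by more than $4$, even if the best DAG is used.

\begin{proposition}[Tightness of the factor]\label{prop:tight}
For all $k,m\ge1$, there is an entropy function with
\[
\DAG_k\le m+k+1\qquad\text{and}\qquad\opt_k\ge m\max\{k+1,\,2k-2\}.
\]
\end{proposition}

\section{Decomposable graphs}\label{sec:dec}

The relaxations of~\cite{skb} use decomposable graphs of bounded treewidth, for which inference is tractable. We now determine the cost of this restriction.

\subsection{Treewidth at least two}

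A DAG may use $n$ parent sets drawn from about $n^{1/k}$ elements, and a graph of bounded treewidth can turn only a few of them into cliques. The sunflower lemma~\cite{er} shows that this is the worst case.

\begin{proposition}[Cost of decomposability]\label{prop:dec}
Let $k\ge2$.

(a) Every submodular function satisfies $\opt_k\le4e\,k(k+1)^2\,n^{1-1/k}\,\dec_k$.

(b) For every $p\ge k$, there is an entropy function on $n=p+\binom pk$ elements with $\DAG_k\ge\binom pk$ and $\dec_\ell\le p\binom{\ell}{k-1}$ for all $\ell\ge k$.
\end{proposition}

For fixed $k\ge2$, the worst ratio $\opt_k/\dec_k$ is thus $\Theta(n^{1-1/k})$. Part (b) also shows that the loss persists if the graph may have any larger fixed treewidth $\ell$, and hence read larger sets.

\subsection{Trees}

For $k=1$, the two classes of graphs coincide, and $\dec_1=\DAG_1$ is the weight of a maximum spanning tree for the edge weights $R(\{i,j\})$~\cite{cl}. Here we obtain the exact factor, with a completion built from entropies.

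\begin{proposition}[Prescribed mutual informations]\label{prop:tree}
Let $n\ge2$. Let $I_{ij}=I_{ji}\ge0$ for $i\ne j$, and let $a_i\ge2\max_{j\ne i}I_{ij}$. Let $M$ be the weight of a maximum spanning tree for the weights $I_{ij}$. There is a non-negative linear combination $F'$ of entropy functions of finite random vectors such that
\[
F'(i)=a_i,\qquad R'(\{i,j\})=I_{ij},\qquad R'(V)\le2M.
\]
\end{proposition}

Any submodular function satisfies $F(i)\ge2\max_{j\ne i}R(\{i,j\})$ after a modular function is added to it. Hence
\[
\opt_1\le2\,\dec_1
\]
for every submodular function, and the factor $2$ is optimal by Prop.~\ref{prop:tight}.

{\bf Information inequalities.}
Entropies obey linear inequalities that do not follow from submodularity and monotonicity~\cite{zy}, and the function $F'$ obeys all of them. Suppose that $I(X_i;X_j)\le H(X_i)/2$ for all $i\ne j$. Then no linear information inequality, known or unknown, can certify from the single and pairwise entropies more than twice the Chow--Liu gain. The constant in the hypothesis of Prop.~\ref{prop:tree} cannot be lowered, since $I_{12}=I_{13}=1$ and $I_{23}=0$ force $a_1\ge2$.

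The proof uses the standard representation of a graph by commuting and anticommuting Pauli strings (see, e.g.,~\cite{xu}). That long vectors can encode an arbitrary graph at constant overhead is known in secret sharing, through a different construction of Applebaum and Arkis~\cite{aa}.

\section{Extensions}\label{sec:ext}

{\bf Non-decreasing functions.}
If $F$ is known to be non-decreasing, a bound may use this as well. Let $\opt_k^+\ge\opt_k$ be the minimum of $R'(V)$ over non-decreasing completions. This is the gain of the program of~\cite{mhd,mhm} for discrete variables. If $F(i)\ge2(k+1)w_i$ for all $i$, then the completion of Prop.~\ref{prop:comp} is non-decreasing, and we still have $\opt_k^+\le(2k+2)\,\DAG_k$.

{\bf Functional dependencies.}
Some such condition is needed. When variables determine one another, monotonicity lets local values certify the independence of arbitrarily large sets.

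\begin{proposition}[Separation under monotonicity]\label{prop:mono}
For every $k\ge1$, there are entropy functions with $n$ arbitrarily large and $\DAG_k>0$ such that

(a) $\opt_k^+\ge\dfrac{n}{4(k+1)}\,\DAG_k$ if $k\ge2$,

(b) $\opt_1^+\ge\dfrac{\sqrt n}{32}\,\DAG_1$ if $k=1$.
\end{proposition}

\section{Conclusion}

We have shown that directed graphical models recover, up to a factor $2k+O(1)$, the whole gain that submodularity implies from sets of size $k+1$. Requiring decomposability costs a polynomial factor for $k\ge2$, and so does ignoring monotonicity for every $k$. We have not determined the exact factor for $k\ge2$, which lies between $\max\{k+1,2k-2\}$ and $2k+2$, nor the exact order of growth in the monotone case.

\appendix

\section{Proof of Proposition \ref{prop:res}}

The gain $R_G(A)$ depends only on the subgraph induced by $A$. Both classes of graphs are closed under taking induced subgraphs and adding isolated nodes, which settles $\DAG_k$ and $\dec_k$.

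A completion on $V$ restricts to a completion on $A$. Conversely, let $F'$ be a completion on $A$, and extend it to $2^A\cup\Dk$ by the values of $F$. For the remaining sets $C$, in order of increasing size, put
\[
F'(C)=\min_{i,j\in C,\ i\ne j}\big\{F'(C-i)+F'(C-j)-F'(C-i-j)\big\}.
\]
The inequality $\Delta_{ij}F'(C-i-j)\le0$ holds by assumption if $C\subseteq A$ or $C\in\Dk$, and by construction otherwise. So $F'$ extends to a completion on $V$.

\section{Proof of Proposition \ref{prop:tight}}\label{app:tight}

{\bf Counting functions.}
Let $\mathcal E$ be a family of $(k+1)$-subsets of $V$, called hyperedges. Independently for each $E\in\mathcal E$, draw uniform bits indexed by $E$, conditioned on having an even sum. Let $X_i$ be the list of all bits with index $i$. Any $k$ of the bits of a hyperedge are independent, and they determine the last one. The entropy function therefore has redundancy
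\begin{equation}\label{eq:count}
R(A)=|\{E\in\mathcal E:E\subseteq A\}|.
\end{equation}
For a DAG with at most $k$ parents per node, $R_G(V)$ is the number of nodes $i$ with $\pi_i+i\in\mathcal E$.

We also use the following consequence of increasing returns. If $R'$ is supermodular and $S,T_1,\dots,T_m$ are disjoint, then
\begin{equation}\label{eq:star}
R'(S\cup T_1\cup\dots\cup T_m)-R'(S)\ge\sum_{r=1}^m\big\{R'(S\cup T_r)-R'(S)\big\}.
\end{equation}

In both examples below, $V$ is the disjoint union of a set $S$ of size $k+1$ and of blocks $T_1,\dots,T_m$. Each hyperedge consists of one whole block and some elements of $S$. By acyclicity, at most one node $i$ of each block has $\pi_i+i\in\mathcal E$, so $\DAG_k\le m+k+1$. Every completion has $R'(S)=0$, so Eq.~(\ref{eq:star}) gives $R'(V)\ge\sum_rR'(S\cup T_r)$. It remains to bound $R'(S\cup T)$ for a block $T$.

{\bf Factor $k+1$.}
The blocks have size $k$, and the hyperedges are the sets $T+s$ with $s\in S$. Every completion has $R'(T)=0$ and $R'(T+s)=1$. Applying Eq.~(\ref{eq:star}) to $T$ and the singletons of $S$ gives $R'(S\cup T)\ge k+1$.

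{\bf Factor $2k-2$.}
Let $k\ge2$, and fix distinct $a,b\in S$. The blocks have size $k-1$, and the hyperedges are the sets $T+a+s$ and $T+b+s$ with $s\in S-a-b$. Every completion has $R'(T+a+b)=0$ and
\[
R'(T+a+b+s)\ge R'(T+a+s)+R'(T+b+s)-R'(T+s)=2.
\]
Applying Eq.~(\ref{eq:star}) to $T+a+b$ and the $k-1$ singletons of $S-a-b$ gives $R'(S\cup T)\ge2k-2$.

\section{Proof of Proposition \ref{prop:dec}}

{\bf Part (a).}
A \emph{sunflower} is a family of sets that contain a common kernel and are pairwise disjoint outside it. The sunflower lemma~\cite{er} states that any family of more than $k!\,r^k$ distinct sets of size $k$ contains a sunflower with $r+1$ members. Since $k!\le k^k$, any $t$ distinct sets of size at most $k$ contain a sunflower with at least $t^{1/k}/k$ members (pad the smaller sets with private dummy elements).

Take a DAG attaining $\DAG_k$, and let $\gamma_i=R(\pi_i+i)-R(\pi_i)\ge0$. Mark each node independently with probability $1/(k+1)$, and let $N$ be the set of marked nodes with no marked parent. Each node belongs to $N$ with probability at least $\frac1{k+1}\big(\frac k{k+1}\big)^k\ge\frac1{e(k+1)}$. Fix an outcome with
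\[
\sum_{i\in N}\gamma_i\ge\frac{\DAG_k}{e(k+1)}.
\]
Let $S_1,\dots,S_q$, with $q\le n$, be the distinct parent sets of the nodes of $N$. They are disjoint from $N$. Let $\Gamma_t$ be the sum of $\gamma_i$ over the nodes $i\in N$ with $\pi_i=S_t$, and order the sets so that $\Gamma_1\ge\dots\ge\Gamma_q$.

Fix $t$ and choose a sunflower with at least $t^{1/k}/k$ members among $S_1,\dots,S_t$. We build a new DAG. Order the union of the sunflower with the kernel first. Give each kernel element all earlier elements as parents, and give each other element the earlier elements of the unique member that contains it. A node of $N$ keeps its parent set if that set belongs to the sunflower. All remaining nodes have no parents.

Every parent set of the new DAG is a clique of size at most $k$, and all terms of its gain are non-negative. Hence $\dec_k\ge\Gamma_t\,t^{1/k}/k$. Summing over $t$,
\[
\frac{\DAG_k}{e(k+1)}\le\sum_{t=1}^q\Gamma_t\le k\,\dec_k\sum_{t=1}^nt^{-1/k}\le2k\,n^{1-1/k}\,\dec_k.
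\]
Prop.~\ref{prop:main} now gives (a).

{\bf Part (b).}
Take a set $P$ of size $p$ and one more element $v_S$ for each $k$-subset $S$ of $P$. Use Eq.~(\ref{eq:count}) with the hyperedges $S+v_S$. Giving each $v_S$ the parents $S$ shows that $\DAG_k\ge\binom pk$.

Now let $G$ be a DAG whose parent sets are cliques of size at most $\ell$. The term of $i$ in $R_G(V)$ counts the hyperedges $E$ with $i\in E\subseteq\pi_i+i$. Thus $S+v_S$ is counted at most once, and only if $S$ is a clique. A $k$-clique in $P$ consists of its last node in a topological order and $k-1$ parents of that node. There are at most $p\binom\ell{k-1}$ such cliques.

\section{Proof of Proposition \ref{prop:tree}}

{\bf Unweighted graphs.}
Consider a graph on $\{1,\dots,p\}$. Over $\mathbb F_3$, let
\[
\sigma_x=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad
\sigma_z=\begin{pmatrix}1&0\\0&-1\end{pmatrix}.
\]
These are anticommuting involutions. Let $Q_i$ be the tensor product of $p$ matrices of size $2$, with $\sigma_x$ in position $i$, with $\sigma_z$ in each position $s<i$ not adjacent to $i$, and with the identity elsewhere. It is an involution of size $d=2^p$. For $i<j$, the factors of $Q_i$ and $Q_j$ commute in every position except possibly $i$. So $Q_i$ and $Q_j$ commute if $i$ and $j$ are adjacent, and anticommute otherwise.

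If they anticommute, then $(Q_i-Q_j)^2=2\,\mathrm{Id}$, so $Q_i-Q_j$ has rank $d$. If they commute, then $Q_iQ_j$ is an involution that sends each standard basis vector to plus or minus a different one. It is therefore a direct sum of $d/2$ blocks $\pm\sigma_x$, and $Q_i-Q_j=Q_i(\mathrm{Id}-Q_iQ_j)$ has rank $d/2$.

Let $\xi,\eta$ be independent and uniform in $\mathbb F_3^d$, and set $X_i=\xi+Q_i\eta$. Each $X_i$ is uniform and independent of $\eta$, so
\[
H(X_i)=d\log3,\qquad H(X_i,X_j)=\big(d+\operatorname{rank}(Q_i-Q_j)\big)\log3.
\]
Divide the entropy function by $(d/2)\log3$. Singletons then have value $2$, adjacent pairs have redundancy $1$, and other pairs have redundancy $0$. The full set has value at least $2$, so its redundancy is at most $2(p-1)$.

{\bf General weights.}
Let $\tau_1<\dots<\tau_m$ be the distinct positive values of the $I_{ij}$, and let $\tau_0=0$. Let $G_r$ be the graph on $V$ whose edges are the pairs with $I_{ij}\ge\tau_r$, and let $c_r$ be its number of connected components. Apply the construction above to each component with at least two nodes, taking the variables outside that component to be constant. Let $F_r$ be the sum of the resulting functions.

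Then $F_r(i)$ is $2$ if $\max_{j\ne i}I_{ij}\ge\tau_r$, and $0$ otherwise. The redundancy of $F_r$ is $1$ on the edges of $G_r$, is $0$ on other pairs, and is at most $2(n-c_r)$ on $V$. Set
\[
F'(A)=\sum_{r=1}^m(\tau_r-\tau_{r-1})F_r(A)+\sum_{i\in A}\Big(a_i-2\max_{j\ne i}I_{ij}\Big).
\]
The last sum is a non-negative combination of the entropy functions $A\mapsto1_{i\in A}$. The function $F'$ has the required singleton values and pair redundancies, and
\[
R'(V)\le2\sum_{r=1}^m(\tau_r-\tau_{r-1})(n-c_r)=2M.
\]
The equality holds because Kruskal's algorithm selects exactly $n-c_r$ edges of weight at least $\tau_r$.

\section{Proof of Proposition \ref{prop:mono}}

We identify the elements of $V$ with the random variables defined below. Let $F'$ be a non-decreasing completion, and say that $A$ \emph{spans} $B$ if $F'(A\cup B)=F'(A)$. The following facts are direct consequences of monotonicity and diminishing returns. A set spans $B$ as soon as it spans each element of $B$. Spanning is transitive and is preserved when $A$ is enlarged. If $A$ spans $B$, then $F'(B)\le F'(A)$, and in case of equality $B$ spans $A$.

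Both examples contain independent uniform bits $x_1,\dots,x_m$. Write $S_j=\{x_1,\dots,x_j\}$. Both also contain sets $T_1,\dots,T_m$ whose prescribed values satisfy
\[
F'(T_j+x_i)-F'(T_j)=1_{i>j}.
\]
Then $T_j$ spans $S_j$, and for $j<m$,
\begin{align*}
F'(S_{j+1})-F'(S_j)&\ge F'(T_j\cup S_{j+1})-F'(T_j\cup S_j)\\
&\ge F'(T_j+x_{j+1})-F'(T_j)=1.
\end{align*}
Since each $x_i$ has value $1$, it follows that
\begin{equation}\label{eq:free}
F'(S_j)=j\qquad\text{for all }j\le m.
\end{equation}

{\bf Part (a).}
Let $T_j$ be a block of $k$ random vectors in $\mathbb F_2^j$, uniform subject to having sum $(x_1,\dots,x_j)$. The blocks are independent given the bits. The ground set consists of the bits and the vectors, so $n=(k+1)m$.

The $k$ vectors of a block are independent and uniform. Any proper subset of a block is independent of all the variables outside that block. As $k\ge2$, a set in $\Dk$ contains at most one whole block. Hence, on $\Dk$, the redundancy is $1$ on the sets $T_j+x_i$ with $i\le j$, and $0$ elsewhere. As in Appendix~\ref{app:tight}, each block and each bit contributes at most $1$ to the gain of a DAG, so $0<\DAG_k\le2m$.

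By Eq.~(\ref{eq:free}), $R'(S_m)=0$. Since $T_j$ spans $S_j$, we have $R'(S_m\cup T_j)\ge R'(S_j\cup T_j)=j$. Eq.~(\ref{eq:star}) then gives $R'(V)\ge m(m+1)/2$, and so $\opt_k^+/\DAG_k\ge m/4$.

{\bf Part (b).}
Let $m$ be prime. The indices $j,c,\alpha,\beta$ range over $\{1,\dots,m\}$, with arithmetic modulo $m$. Take further independent uniform bits $y_{jc}$. The ground set consists of the $x_j$, the $y_{jc}$, and
\[
z_{jc}=x_j\oplus y_{jc},\qquad u_{jc}=(x_j,y_{jc}),\qquad P_j=(x_1,\dots,x_j),
\]
\[
Y=(y_{jc})_{j,c},\qquad Z_{\alpha\beta}=(z_{j,\alpha j+\beta})_j.
\]
Thus $n=4m^2+2m+1\le6m^2$.

We first bound the pairwise mutual informations. The variables $x_j,y_{jc},z_{jc},u_{jc}$ have entropy at most $2$. The $z_{jc}$ are independent uniform bits, jointly independent of $P_m$. So $Z_{\alpha\beta}$ is independent of each $P_j$. Two distinct variables $Z_{\alpha\beta}$ have mutual information at most $1$, because two lines meet in at most one point. The variable $Y$ is independent of each $P_j$. It is also independent of each $Z_{\alpha\beta}$, which is a translate of $P_m$ once $Y$ is given.

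Only pairs of variables $P_j$ can therefore have mutual information above $2$, and theirs is at most $m$. Hence
\[
0<\DAG_1\le2n+m^2\le13m^2.
\]

Now consider $F'$. Eq.~(\ref{eq:free}) applies with $T_j=\{P_j\}$, and gives $F'(S_m)=m=F'(P_m)$. Thus $S_m$ spans $P_m$. The variable $u_{jc}$ spans $x_j,y_{jc},z_{jc}$, and $F'(\{y_{jc},z_{jc}\})=2=F'(u_{jc})$. So $\{y_{jc},z_{jc}\}$ spans $u_{jc}$, and hence $x_j$. Also, $Y$ spans every $y_{jc}$.

Fix $\alpha,\beta$, and let $C$ be the set of the $m$ variables $z_{j,\alpha j+\beta}$. By the above, $C+Y$ spans $S_m$, and hence $\{P_m,Y\}$. Therefore
\[
F'(C)\ge F'(C+Y)-F'(Y)\ge F'(\{P_m,Y\})-F'(Y)=m.
\]
Since $Z_{\alpha\beta}$ spans $C$ and has value $m$, the set $C$ spans $Z_{\alpha\beta}$.

Let $W$ be the ground set without the $m^2$ variables $Z_{\alpha\beta}$. We have shown that $W$ spans $V$, so $R'(V)=R'(W)+m^3\ge m^3$. Finally,
\[
\frac{\opt_1^+}{\DAG_1}\ge\frac m{13}\ge\frac{\sqrt n}{13\sqrt6}\ge\frac{\sqrt n}{32}.
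\]

\end{document}
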